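\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=27mm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\zz}{\langle z\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{center}
{\Large\textbf{Compact classical groups and $\beta$-ensembles in Wasserstein metrics of fixed and growing order}}

\vspace{5mm}

{\footnotesize\textbf{Keywords:} circular ensemble, Jacobi ensemble, optimal transport, Pr\"ufer phase, multiplicative chaos}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the Wasserstein distance $W_p$ between the uniform measure on the circle and the empirical measure of $N$ points from a circular $\beta$-ensemble, or from a Jacobi $\beta$-ensemble with nonnegative trigonometric exponents. These models include the nontrivial eigenvalues of Haar matrices from the compact classical groups, for which Borda treated $p=2$. For every $\beta>0$ and $1\le p=o(\log N)$ we find the asymptotics of the expected value and the variance of $W_p^2$, and its limit law. After division by the squared $L^p$ norm of a standard Gaussian, they do not depend on $p$. For circular ensembles we also show that this range of $p$ is optimal, obtain a different limit law with explicit mean when $p/(2\log N)\to\tau\in(0,1)$, and show that the leading order changes when $\tau>1$.
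\end{abstract}

\section{Introduction}

The eigenvalues of a large random matrix are spaced much more regularly than independent points. One way to quantify this is the cost of transporting their empirical measure to its limit. For the compact classical groups, the size and the fluctuations of this cost are known precisely for the quadratic cost function. We treat every exponent $p\ge1$ and every inverse temperature $\beta>0$, and we allow $p$ to grow with the dimension.

Let $\T=\mathbb R/2\pi\mathbb Z$ carry the arc length metric $d$ and the uniform probability measure $\lambda$. We consider two kinds of ensemble $\En$, each consisting of $N$ random points of $\T$.
\begin{itemize}
\item The \emph{circular ensemble} with parameter $\beta>0$ has points $\theta_1,\dots,\theta_N$ with density proportional to $\prod_{j<l}|e^{i\theta_j}-e^{i\theta_l}|^\beta$.
\item The \emph{Jacobi ensemble} with parameters $\beta>0$ and $a,b\ge0$ has $N=2n$ points $\pm\theta_1,\dots,\pm\theta_n$, where the density of $(\theta_j)\in(0,\pi)^n$ is proportional to
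\[ \prod_{j<l}|\cos\theta_j-\cos\theta_l|^\beta\prod_j\sin^a(\theta_j/2)\cos^b(\theta_j/2). \]
\end{itemize}
Let $\mu_N$ be the empirical measure of the $N$ points. For $1\le p<\infty$, the distance $W_p=W_p(\mu_N,\lambda)$ is the infimum of $(\int d^p\,\mathrm d\vartheta)^{1/p}$ over all couplings $\vartheta$ of $\mu_N$ and $\lambda$.

The compact classical groups correspond to $\beta=2$, by Weyl's integration formula \cite{M}. The circular ensemble describes $\mathrm U(N)$. The Jacobi ensemble describes the nontrivial eigenvalues of $\mathrm{SO}(2n)$ for $(a,b)=(0,0)$, of $\mathrm{SO}(2n+1)$ for $(a,b)=(2,0)$, and of $\mathrm{USp}(2n)$ and the coset $\mathrm O^-(2n+2)$ for $(a,b)=(2,2)$. The law of $W_p$ for $\mathrm{SU}(N)$ is that for $\mathrm U(N)$, and the law for $\mathrm O(2n+1)$ is that for $\mathrm{SO}(2n+1)$; see \cite[Lemma 3]{B}.

For these groups, Meckes and Meckes \cite{MM} proved $\E W_p\ll p\sqrt{\log N}/N$. Borda \cite{B} proved
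\begin{equation}\label{borda}
\E W_2^2=\frac{2\log N+c_G}{N^2}+O(N^{-3}),\qquad \Var W_2^2=\frac{\sigma_G}{N^4}+O(N^{-5})
\end{equation}
with explicit constants, together with a limit law, which for $\mathrm U(N)$ is due to Bao and He \cite{BH}. The proof of \eqref{borda} uses Parseval's formula, which requires $p=2$, and determinantal correlations, which require $\beta=2$. Our first theorem removes both restrictions.

Let $m_p=(\E|g|^p)^{1/p}$ for a standard Gaussian $g$. We write $\gamma$ for Euler's constant and $\psi=\Gamma'/\Gamma$, and put
\begin{gather*}
\Psi(z)=\lim_{N\to\infty}N^{-2z^2/\beta}\prod_{j=0}^{N-1}\frac{\Gamma(1+\beta j/2)^2}{\Gamma(1+\beta j/2+iz)\Gamma(1+\beta j/2-iz)},\\
d_\beta=\frac{\pi^2}{6\beta}+\frac{\beta}{24}\sum_{j=0}^\infty\psi'''\Big(1+\frac{\beta j}2\Big)>0.
\end{gather*}

\begin{thm}\label{main}
Let $\En$ be a circular or Jacobi ensemble as above. There are constants $\varepsilon>0$ and $c_\En$, depending only on $\En$, such that uniformly for $1\le p\le\varepsilon\log N$,
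\begin{align*}
\E W_p^2&=\frac{m_p^2}{N^2}\left(\frac4\beta\log N+c_\En+O\Big(\frac p{\log N}\Big)\right),\\
\Var W_p^2&=\frac{m_p^4}{N^4}\left(\sigma_\En+O\Big(\frac p{\log N}\Big)\right),
\end{align*}
with constants as in Table \ref{tab}. For the circular ensemble, the error term in the first formula equals
\[ -d_\beta\frac{p-2}{\log N}+O\Big(\frac{p^2}{\log^2N}\Big). \]
\end{thm}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
$\En$&$c_\En$&$\sigma_\En$\\ \hline\hline
circular&$\Psi''(0)$&$\frac{8\pi^2}{3\beta^2}$\\ \hline
Jacobi&not evaluated&$\frac{16\pi^2}{3\beta^2}+\frac{4\zeta(3)}{\beta^3}\big(7(a-b)^2+(a+b-\beta)^2\big)$\\ \hline\hline
$\mathrm U(N)$, $\mathrm{SU}(N)$&$2\gamma+2$&$\frac{2\pi^2}3$\\ \hline
$\mathrm{SO}(2n+1)$, $\mathrm O(2n+1)$&$2\gamma+2+\frac{\pi^2}4$&$\frac{4\pi^2}3+14\zeta(3)$\\ \hline
$\mathrm{SO}(2n)$, $\mathrm O^-(2n+2)$, $\mathrm{USp}(2n)$&$2\gamma+2+\frac{\pi^2}{12}$&$\frac{4\pi^2}3+2\zeta(3)$\\ \hline
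\end{tabular}
\caption{The constants in Theorem \ref{main}. The last three rows are the constants $c_G,\sigma_G$ of \cite{B}.}
\label{tab}
\end{table}

It follows that $\E W_p\sim m_p\sqrt{(4/\beta)\log N}/N$ in the same range. For example, $\E W_1\sim2\sqrt{\log N}/(\sqrt\pi N)$ for all the groups. For the circular ensemble and fixed $p\ne2$, the theorem shows that the error $1/\log N$ in the mean is of the true order; here $d_2=\pi^2/12+\zeta(3)/2$. When $p=2$, our proof gives errors $O(N^{-\delta})$ inside the parentheses, for some $\delta>0$. For the groups this is weaker than \eqref{borda}.

The limit laws are stated for
\[ \Q_p=N^2W_p^2/m_p^2. \]
Let $g_k,g_k'$ be independent standard Gaussians. Put $e_k=(b-a)/\beta$ for odd $k$ and $e_k=1-(a+b)/\beta$ for even $k$. In the circular and the Jacobi case, respectively, define
\begin{equation}\label{xi}
\xi_\En=\frac2\beta\sum_{k=1}^\infty\frac{g_k^2+g_k'^2-2}k,\qquad
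\xi_\En=\sum_{k=1}^\infty\left(\frac4\beta\,\frac{g_k^2-1}k+4\sqrt{\frac2\beta}\,\frac{e_kg_k}{k^{3/2}}\right).
\end{equation}

\begin{thm}\label{limit}
Let $\En$ be as in Theorem \ref{main}, and let $1\le p=o(\log N)$. Then $\Q_p-\Q_2\to0$ in $L^q$ for every $q<\infty$, and
\[ \Q_p-\frac4\beta\log N-c_\En\overset d\to\xi_\En, \]
with convergence of all moments.
\end{thm}

By the last assertion of Theorem \ref{main}, this fails for the circular ensemble when $p$ is a small positive multiple of $\log N$. To describe what happens instead, let $U_r(x)=\sum_{k\ge1}r^k(g_k\cos kx+g_k'\sin kx)/\sqrt k$. For $0<\tau<1$, the limits in probability
\[ M_\pm=\lim_{r\uparrow1}\int_\T\exp\big(\pm\sqrt{2\tau}\,U_r-\tau\E U_r^2\big)\,\mathrm d\lambda \]
are the total masses of two Gaussian multiplicative chaos measures.

\begin{thm}\label{transition}
Let $\En$ be a circular ensemble, and suppose that $p/(2\log N)\to\tau$.
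\begin{enumerate}
\item[(i)] If $0<\tau<1$, then, with convergence of all moments,
\[ \Q_p-\frac4\beta\log N\overset d\to\frac2{\beta\tau}\log\Big(\Psi\big(\sqrt{\beta\tau/2}\big)^2M_+M_-\Big). \]
The limit has mean $\frac4{\beta\tau}\big(\log\Psi(\sqrt{\beta\tau/2})+\gamma\tau-\log\Gamma(1-\tau)\big)$.
\item[(ii)] If $1\le\tau\le\infty$, then $NW_p/\log N\to\sqrt{8/\beta}\,e^{-1/(2\tau)}$ in probability.
\end{enumerate}
\end{thm}

The mean in (i) tends to $-\infty$ as $\tau\uparrow1$. For $1<\tau<\infty$, part (ii) says that $\Q_p/(\frac4\beta\log N)\to e^{1-1/\tau}/\tau<1$. The threshold is therefore $p=2\log N$ for every $\beta$. Part (ii) is a short consequence of the theorem of Chhaibi, Madaule and Najnudel \cite{CMN} on the maximum of the counting function. We do not obtain a limit law for $\tau\ge1$, and we do not treat Jacobi ensembles beyond $p\le\varepsilon\log N$.

The proofs start from Graham's identity \cite{G}, which expresses $W_p$ as an $L^p$ norm of the centered counting function $X_N$. We recover this norm by Laplace inversion from the integrals $\int e^{zX_N}\,\mathrm d\lambda$, $z\in\mathbb C$. This is the usual device of mod-Gaussian convergence \cite{FMN}, applied here to a random Laplace transform. The integrals are analyzed with the recursion of Killip and Nenciu \cite{KN}, which Killip \cite{K} used to prove Gaussian fluctuations of $X_N$ in both kinds of ensemble.

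For the circular ensemble and real subcritical $z$, convergence of the normalized integrals was proved by Lambert and Najnudel \cite{LN}. We use their identification of the limit in Theorem \ref{transition}, and our Lemma \ref{last} follows their reduction to oscillatory integrals. We also need complex $z$, a polynomial rate, and the Jacobi case. These come from Lemma \ref{osc}, where the oscillatory integrals at consecutive steps of the recursion are viewed as different Fourier coefficients of almost the same function. Finally, $\Q_2$ is a pair statistic of the points. Aguirre, Soshnikov and Sumpter \cite{ASS} obtained limits like \eqref{xi} for pair statistics of circular ensembles under regularity assumptions on the kernel. Our kernel has a corner, which we handle with the Brascamp--Lieb inequality.

\section{Preliminaries}

Put $\kappa=2/\beta$ and $v=2\kappa\log N$. An integral without a specified measure is taken over $\T$ against $\lambda$, and $\hat f(j)=\int fe^{-ijx}$. Norms on $\T$ are written $\|\cdot\|_{L^p}$, and norms on the probability space $\|\cdot\|_q$. Implied constants may depend on $\En$ and on parameters declared fixed, but not on $N,p,x$ or $z$. The letter $\delta$ denotes positive constants of the same kind.

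\subsection{Reduction to the counting function}

Let $\chi$ be the $2\pi$-periodic function equal to $\pi-x$ on $(0,2\pi)$ and to $0$ at $0$. With $\phi$ running over the $N$ points, define
\[ X_N(x)=\sum_\phi\chi(x-\phi),\qquad S_k=\sum_\phi e^{ik\phi}. \]
The function $X_N$ has mean zero, has slope $-N$ between the points, and jumps by $2\pi$ at each point. Also $\hat X_N(k)=\overline{S_k}/(ik)$ for $k\neq0$. Graham's identity \cite[Proposition 2 and Lemma 5]{G}, rescaled to our circle, states that
\begin{equation}\label{graham}
NW_p=\min_{y\in\mathbb R}\|X_N-y\|_{L^p}.
\end{equation}
In particular $\Q_2=\int X_N^2$.

\subsection{The points as a level set of a Blaschke product}

Let $\alpha_1,\alpha_2,\dots$ be independent, with the following laws. In the circular case, $\alpha_k$ is rotation invariant, $|\alpha_k|^2$ has law $\mathrm{Beta}(1,\beta k/2)$, and $\eta$ is an independent uniform point of the unit circle. In the Jacobi case, $\eta=-1$, and $\alpha_k$ has density proportional to $(1-x)^{s_1-1}(1+x)^{s_2-1}$ on $(-1,1)$, where
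\[ (s_1,s_2)=\begin{cases}\big(\frac{\beta(k-1)}4+\frac{a+1}2,\ \frac{\beta(k-1)}4+\frac{b+1}2\big),&k\text{ odd},\\[2pt]\big(\frac{\beta(k-2)}4+\frac{a+b+2}2,\ \frac{\beta k}4\big),&k\text{ even}.\end{cases} \]
In both cases the moments of the beta distribution give, for each fixed $j\geq1$,
\begin{equation}\label{moments}
\E\alpha_k=O(1/k),\qquad\E|\alpha_k|^2=\kappa/k+O(k^{-2}),\qquad\E|\alpha_k|^j\ll k^{-j/2}.
\end{equation}
Define functions on $\T$ by $Y_1=0$ and
\[ B_k(x)=e^{i(kx+Y_k(x))},\qquad\Upsilon_k=-2\im\log(1-\alpha_kB_k),\qquad Y_{k+1}=Y_k+\Upsilon_k. \]
Then $B_k$ is the boundary value of a Blaschke product of degree $k$ vanishing at the origin, and the solutions of $\eta B_N(x)=1$ are distributed as $\En$. This is the model of \cite{KN}, in the form of \cite[Theorems 2.3 and 2.4]{K} with the index shifted by one. We realize all the ensembles in this way.

The Blaschke property has three consequences: $Y_k'>-k$, $\int Y_k=0$, and $B_k$ maps $\lambda$ to the uniform measure. The last holds because $\int B_k^m=0$ for $m\ne0$. Comparing slopes, jumps and means now gives
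\begin{equation}\label{XY}
X_N=Y_N+\chi(\arg(\eta B_N)).
\end{equation}
For odd $N$ in the Jacobi case, we take \eqref{XY} as the definition of $X_N$.

Let $\F_k=\sigma(\alpha_1,\dots,\alpha_{k-1})$. We have $|\Upsilon_k|\le\pi|\alpha_k|$ and
\begin{equation}\label{ups}
\Upsilon_k=2\im(\alpha_kB_k)+\im(\alpha_k^2B_k^2)+O(|\alpha_k|^3),
\end{equation}
so $\E(\Upsilon_k\mid\F_k)=O(1/k)$. Write $\zz=1+|z|$. When $\re z$ is bounded, Taylor's formula gives
\begin{equation}\label{taylor}
e^{z\Upsilon_k}=1+z^2|\alpha_k|^2+\sum_{m=\pm1,\pm2}c_{k,m}B_k^m+O(\zz^3|\alpha_k|^3),
\end{equation}
where $c_{k,1}=-iz\alpha_k$, $c_{k,-1}=iz\bar\alpha_k$, $c_{k,2}=-\frac12(z^2+iz)\alpha_k^2$ and $c_{k,-2}=-\frac12(z^2-iz)\bar\alpha_k^2$.

\begin{lem}\label{basic}
There is $C_0\ge1$ such that the following hold uniformly in $x$, for $t$ in a fixed bounded interval.
\begin{enumerate}
\item[(i)] $\E e^{tY_k(x)}\ll k^{C_0|t|}$ if $|t|\le1$. In the circular case, $\E e^{tY_k(x)}\ll k^{\kappa t^2}$. The same bounds hold for $X_k$.
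\item[(ii)] For fixed $s>1$, $\|\max_{K\le k\le2K}e^{tY_k(x)}\|_s\ll\|e^{tY_{2K}(x)}\|_s$.
\item[(iii)] For fixed $q\ge2$ and $l\ge K\ge L$, $\|\max_{l\le k\le l+L}|Y_k(x)-Y_l(x)|\|_q\ll(L/K)^{1/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
For $|t|\le1$ we have $\E(e^{t\Upsilon_k}\mid\F_k)\le1+O(|t|/k)$. In the circular case $\E c_{k,m}=0$, so this conditional expectation is $1+\kappa t^2/k+O(k^{-3/2})$. Together with $|X_k-Y_k|\le\pi$, this proves (i). The process $Y_k(x)$ is a martingale plus a drift, and the drift changes by $O(L/K)$ in $L$ steps taken after time $K$. Thus (ii) follows from Doob's inequality, and (iii) from Burkholder's inequality and \eqref{moments}.
\end{proof}

Using $|y|^q\le(q/\theta)^qe^{\theta|y|}$ with $\theta=\min(1,q/\log N)$, we also get, uniformly in $q\ge1$ and $x$,
\begin{equation}\label{crude}
\|X_N(x)\|_q\ll q+\log N.
\end{equation}

\section{Exponential integrals of the counting function}

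In this section $z=t+iu$. Fix $t_*>0$ as follows: in the circular case it is any number with $\kappa t_*^2<1$, and in the Jacobi case $t_*=1/(1000C_0)$. We study the entire function
\[ \Omega_N(z)=N^{-\kappa z^2}\int e^{zX_N}=e^{-vz^2/2}\int e^{zX_N}. \]

\begin{prop}\label{key}
\begin{enumerate}
\item[(i)] Fix $0<t_1<t_*$. There are $r,\delta>0$ and a random function $\Omega$, holomorphic near $\mathcal R=\{|t|\le t_1,\ |u|\le r\}$, such that $\E\sup_{\mathcal R}|\Omega|<\infty$ and $\E\sup_{\mathcal R}|\Omega_N-\Omega|\ll N^{-\delta}$.
\item[(ii)] Fix $r>0$. There is $\delta>0$ such that $N^{-\kappa u^2}\E|\Omega_N(z)|\ll|u|^{1/2}N^{-\delta}$ for $|t|\le t_*$, $|u|\ge r$.
\item[(iii)] Fix $q\ge1$. There are $r,\delta>0$ such that
\[ \Big\|\sup_{|z|\le r}|\Omega_N-\Omega|\Big\|_q\ll N^{-\delta},\qquad\Big\|\sup_{|z|\le r}|\Omega_N|\Big\|_q\ll1,\qquad\sup_{|t|\le r}\|1/\Omega_N(t)\|_q\ll1. \]
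\end{enumerate}
\end{prop}

\subsection{Three lemmas}

For $j\in\mathbb Z$, put
\[ \Lambda_k(z,j)=\int e^{zY_k}e^{ijx},\qquad I_{k,m}=\int e^{zY_k}B_k^me^{ijx},\qquad F^*=\max_{K\le k\le2K}e^{tY_k}. \]

\begin{lem}\label{osc}
There is $0<\delta_0\le1/16$, equal to $1/16$ in the Jacobi case, such that for $|t|\le t_*$, $j\in\mathbb Z$ and $m=\pm1,\pm2$,
\[ \E\Big(\frac1K\sum_{K\le k<2K}|I_{k,m}|^2\Big)^{1/2}\ll\zz K^{\kappa t^2-\delta_0},\qquad\E\int F^*\ll K^{\kappa t^2+1/4}. \]
\end{lem}

\begin{proof}
Let $F_k=e^{(z+im)Y_k}$, so that $I_{k,m}=\int F_ke^{i(mk+j)x}$. Fix $0<\epsilon<1$ and $1<s\le2$, and let $s'=s/(s-1)$. Split $[K,2K)$ into $O(K/L)$ blocks of at most $L=\lceil K^{1-\epsilon}\rceil$ consecutive integers. Let $k'$ be the first integer in the block containing $k$.

Within one block the frequencies $mk+j$ are distinct. The H\"older and Hausdorff--Young inequalities therefore give
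\[ \Big(\sum_{k\text{ in the block}}\Big|\int F_{k'}e^{i(mk+j)x}\Big|^2\Big)^{1/2}\le L^{1/2-1/s'}\|F^*\|_{L^s}. \]
Moreover $|F_k-F_{k'}|\le|z+im|DF^*$, where $D=\max_k|Y_k-Y_{k'}|$. Apply Lemma \ref{basic}(iii) with $q=\max(4,s')$ and sum the $q$th moments over the blocks. This gives
\[ \|D(x)\|_{s'}\ll(K/L)^{1/q}(L/K)^{1/2}\le(L/K)^{1/4}. \]
Hence, with $H=\sup_x\|F^*(x)\|_s$, the first expectation in the lemma is
\[ \ll\zz H\big(K^{-(1-\epsilon)/s'}+K^{-\epsilon/4}\big), \]
and the second is at most $H$.

In the Jacobi case take $s=2$ and $\epsilon=1/2$. Lemma \ref{basic} gives $H\ll K^{1/1000}$, and both claims follow. In the circular case $H\ll K^{s\kappa t^2}$. Choose $\epsilon$, and then $s$, so that $s\kappa t_*^2<1-\epsilon$ and $s-1<\epsilon/4$. The two exponents of $K$ above are then
\[ \kappa t^2+(s-1)\Big(\kappa t^2-\frac{1-\epsilon}s\Big)\qquad\text{and}\qquad\kappa t^2+(s-1)\kappa t^2-\frac\epsilon4. \]
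Both are smaller than $\kappa t^2$ by a fixed amount, and $H\ll K^{\kappa t^2+1/4}$.
\end{proof}

\begin{lem}\label{rec}
For $|t|\le t_*$, $j\in\mathbb Z$ and $1\le K\le l$,
\[ \E\big|\Lambda_l(z,j)-(l/K)^{\kappa z^2}\Lambda_K(z,j)\big|\ll\zz^4l^{\kappa t^2}K^{-\delta_0}. \]
In particular, $\E\int e^{tY_l}\ll l^{\kappa t^2}$.
\end{lem}

\begin{proof}
Suppose first that $l\le2K$, and omit the arguments $z,j$. Since $\re z^2\le t_*^2$, we have $(1+1/k)^{\kappa z^2}=1+\kappa z^2/k+O(\zz^4k^{-2})$. By \eqref{moments} and \eqref{taylor},
\begin{align*}
\Lambda_{k+1}-(1+1/k)^{\kappa z^2}\Lambda_k={}&z^2(|\alpha_k|^2-\E|\alpha_k|^2)\Lambda_k+\sum_m(c_{k,m}-\E c_{k,m})I_{k,m}\\
&+\sum_m(\E c_{k,m})I_{k,m}+R_k,
\end{align*}
where $\E|R_k|\ll\zz^4k^{-3/2}\E\int F^*$. Also $|\E c_{k,m}|\ll\zz^2/k$ and $\E|c_{k,m}|^2\ll\zz^4/k$. Multiply by $(l/(k+1))^{\kappa z^2}$, which is bounded, and sum over $K\le k<l$. The left side telescopes to the required difference.

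The first two terms on the right are martingale differences. For such differences $d_k$, we have $\E|\sum d_k|\ll\E(\sum\E(|d_k|^2\mid\F_k))^{1/2}$; see \cite[Section 20]{Bu}. Use this for the first two terms, and Cauchy--Schwarz for the third. The total is
\[ \ll\zz^4K^{-1/2}\E\int F^*+\zz^2\sum_m\E\Big(\frac1K\sum_{K\le k<2K}|I_{k,m}|^2\Big)^{1/2}\ll\zz^4K^{\kappa t^2-\delta_0}. \]
For general $l$, apply this along $K,2K,4K,\dots,l$. The error made at scale $K'$ is subsequently multiplied by a factor $O((l/K')^{\kappa t^2})$, so the errors form a geometric series. The last assertion is the case $z=t$, $j=0$, $K=1$.
\end{proof}

\begin{lem}\label{last}
There is $\delta>0$ such that for $|t|\le t_*$,
\[ \E\Big|\int e^{zX_N}-\frac{\sinh\pi z}{\pi z}\Lambda_N(z,0)\Big|\ll\zz^5N^{\kappa t^2-\delta}. \]
\end{lem}

\begin{proof}
We have $|Y_K'|\le Y_K'+2K$ and $\int Y_K'e^{tY_K}=0$. Integration by parts therefore gives $|\Lambda_K(z,j)|\le2K|z||j|^{-1}\int e^{tY_K}$. Lemma \ref{rec} with $K=\lceil\sqrt N\rceil$ then yields
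\begin{equation}\label{high}
\E|\Lambda_N(z,j)|\ll\zz^4N^{\kappa t^2-\delta_0/2}\qquad(|j|\ge N).
\end{equation}
Let $f=e^{z\chi}$. Then $\hat f(0)=\sinh(\pi z)/(\pi z)$, and $|\hat f(m)|\ll\zz/|m|$ since $f$ has total variation $O(\zz)$. Let $f_M$ be its Fourier sum of order $M=\lceil N^{\delta_0/10}\rceil$, so that $\|f-f_M\|_{L^2}\ll\zz M^{-1/2}$. By \eqref{XY},
\[ \int e^{zX_N}=\sum_{|m|\le M}\hat f(m)\eta^m\Lambda_N(z+im,mN)+\int e^{zY_N}(f-f_M)(\arg(\eta B_N)). \]
By \eqref{high}, the terms $m\ne0$ contribute $O(\zz^5M^4N^{\kappa t^2-\delta_0/2})$ in $L^1$, which is acceptable.

It remains to bound the last integral in $L^1$. In the circular case, averaging over $\eta$ gives $O(\zz M^{-1/2}N^{\kappa t^2})$. In the Jacobi case, Cauchy--Schwarz and the fact that $B_N$ preserves the uniform measure give $O(\zz M^{-1/2}N^{C_0|t|})=O(\zz N^{1/1000-1/320})$.
\end{proof}

\subsection{Proof of Proposition \ref{key}}

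\begin{proof}
(i) Lemmas \ref{rec} and \ref{last} give $\E|\Omega_l(z)-\Omega_K(z)|\ll K^{\kappa u^2-\delta}$ for $K\le l\le2K$, $|t|\le t_*$ and $|u|\le1$. For small $|u|$ the exponent is negative. Cauchy's formula gives the same kind of bound for the supremum over a smaller rectangle. Summing over dyadic $K$ proves (i).

(ii) Take $K=\lceil\sqrt N\rceil$ in Lemma \ref{rec} and use Lemma \ref{last}. For $|u|\ge r$ we get
\[ N^{-\kappa u^2}\E|\Omega_N(z)|\ll\zz^5\big(N^{-\delta}+(N/K)^{-\kappa r^2}\big). \]
The left side is also at most $N^{-\kappa t^2}\E\int e^{tX_N}\ll1$. The geometric mean of these two bounds with weights $1/10$ and $9/10$ proves (ii).

(iii) For $|z|\le1/(2q)$, Lemma \ref{basic}(i) gives $\|\Omega_K(z)\|_{2q}\ll K^{C_0|z|+\kappa|z|^2}$. Interpolate this with the $L^1$ bound in the proof of (i). On a sufficiently small disc we obtain $\|\Omega_l(z)-\Omega_K(z)\|_q\ll K^{-\delta}$ for $K\le l\le2K$. The first two estimates follow as in (i).

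For the third, let $|t|\le r$. Jensen's inequality and $\int X_K=0$ give $\Omega_K(t)\ge K^{-\kappa r^2}$. Hence
\[ \Pr\big(\Omega_N(t)<\tfrac12K^{-\kappa r^2}\big)\ll K^{\kappa r^2-\delta}, \]
where $\delta$ is the constant in (i). Indeed, for $K\le N$ this is Markov's inequality for $\Omega_N-\Omega_K$, and for $K>N$ the event is empty. If $(q+1)\kappa r^2<\delta$, summation over dyadic $K$ bounds $\E\Omega_N(t)^{-q}$.
\end{proof}

\section{Asymptotics of the expected value and the variance}

Put $\omega_j=\Omega_N^{(j)}(0)$. Then $\omega_0=1$, $\omega_1=0$ and $\omega_2=\Q_2-v$. By Proposition \ref{key}(iii), $\omega_j\to\Omega^{(j)}(0)$ in every $L^q$ at a polynomial rate. We define $c_\En=\E\Omega''(0)$.

\subsection{From exponentials to powers}

From now on $t=\sqrt{p/v}$, so that $t^2\ge1/v$. On the line $z=t+iu$, consider the complex measure
\[ \mathrm d\nu=\frac{\Gamma(p+1)}{\pi m_p^pv^{p/2}}\,z^{-p-1}e^{vz^2/2}\,\mathrm du. \]
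For real $y$, the Laplace inversion formula reads $\max(y,0)^p=\frac{\Gamma(p+1)}{2\pi}\int_{\mathbb R}e^{zy}z^{-p-1}\,\mathrm du$. It converges absolutely, and gives
\begin{equation}\label{inversion}
\varphi(y):=\frac{\int|X_N-y|^p}{m_p^pv^{p/2}}=\int\Phi_y\,\mathrm d\nu,\qquad\Phi_y(z)=\frac{\Omega_N(z)e^{-yz}+\Omega_N(-z)e^{yz}}2.
\end{equation}
By \eqref{graham}, $\Q_p=v(\min\varphi)^{2/p}$. The same inversion applied to a Gaussian of variance $v$, followed by integration by parts, shows that
\begin{equation}\label{numoments}
\int\mathrm d\nu=1,\qquad\int z^2\,\mathrm d\nu=t^2,\qquad\int z^4\,\mathrm d\nu=\frac{p(p-2)}{v^2}.
\end{equation}
Stirling's formula gives $m_p^p\asymp(p/e)^{p/2}$ for $p\ge1$. Since $p+1\ge2$, it follows that
\begin{equation}\label{nubound}
\mathrm d|\nu|\ll\sqrt v\,t^2|z|^{-2}e^{-vu^2/2}\,\mathrm du,\qquad\int|z^2-t^2|^2\,\mathrm d|\nu|\ll\frac{t^2}v,\qquad\int|z|^6\,\mathrm d|\nu|\ll t^6.
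\end{equation}

Fix $r>0$, and define
\begin{gather*}
A=2+\sup_{|\re z|\le t+r,\ |\im z|\le2r}|\Omega_N(z)|+\frac1{\Omega_N(t)}+\frac1{\Omega_N(-t)},\\
\Delta=\int_{|u|>r}\big(|\Omega_N(z)|+|\Omega_N(-z)|\big)\,\mathrm d|\nu|.
\end{gather*}
If $t\le t_*$, then Proposition \ref{key}(ii) and \eqref{nubound} give
\begin{equation}\label{Delta}
\E\Delta\ll\sqrt v\,N^{-\delta}.
\end{equation}

\begin{lem}\label{transfer}
There is an absolute constant $C$ with the following property. Let $t\le t_*$, and let $N$ be large. On the event $\mathcal G=\{A^{2C}\le v,\ \Delta\le v^{-3}\}$,
\begin{align}
\Q_p&=v+t^{-2}\log\big(\Omega_N(t)\Omega_N(-t)\big)+O(A^C/v),\label{first}\\
\Q_p&=\Q_2+\frac{p-2}{12v}(\omega_4-3\omega_2^2)+O(A^Ct^4).\label{second}
\end{align}
\end{lem}

\begin{proof}
The argument is deterministic. Write $O^*(x)$ for a quantity bounded by a constant times $A^{C'}x$, with $C'$ absolute. We take $C$ larger than the finitely many exponents that occur. Put
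\[ P=\sqrt{\Omega_N(t)\Omega_N(-t)},\qquad y_*=\frac1{2t}\log\frac{\Omega_N(t)}{\Omega_N(-t)}, \]
so that $\Phi_y(t)=P\cosh(t(y-y_*))$. Cauchy's estimates and $\omega_1=0$ give $\Omega_N(\pm t)=1+O(At^2)$, and hence $\log\Omega_N(\pm t)=O(A^2t^2)$. Thus
\[ P\ge1/A,\qquad\log P=O^*(t^2),\qquad y_*=O^*(t),\qquad e^{t|y_*|}\le A. \]
Let $|y-y_*|\le1$. On the rectangle $|\re z|\le t$, $|\im z|\le r$, the even function $\Phi_y$ and its first six derivatives are $O^*(1)$. The integral against $|\nu|$ over $|u|>r$ of $|\Phi_y|$, or of any fixed power of $|z|$, is $O^*(v^{-3})$.

Hermite interpolation at the nodes $t,t,-t,-t$ gives, on this rectangle,
\[ \Phi_y(z)=\Phi_y(t)+\frac{\Phi_y'(t)}{2t}(z^2-t^2)+O^*(|z^2-t^2|^2). \]
Here $\Phi_y'(t)/t=O^*(1)$ by evenness. By \eqref{inversion}--\eqref{nubound},
\[ \varphi(y)=P\cosh(t(y-y_*))+O^*(t^2/v). \]
At $y_*\pm1$ the main term exceeds $P$ by at least $t^2/(2A)$, which is more than twice the error. Since $\varphi$ is convex, its global minimum is attained in $[y_*-1,y_*+1]$. Therefore $\min\varphi=P(1+O^*(t^2/v))$, and
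\[ \Q_p=v\exp\Big(\frac{2\log P}{t^2v}+O^*(v^{-2})\Big). \]
This proves \eqref{first}, and shows that $\Q_p-v=O^*(1)$.

In particular, \eqref{second} holds trivially unless $t$ is smaller than a small constant times a fixed negative power of $A$. In the remaining case $|y_*|\le1$, so the interval $|y-y_*|\le1$ contains $0$. For $y$ in that interval, Taylor expansion at the origin gives
\[ \Phi_y(z)=1+\frac{\omega_2+y^2}2z^2+\frac{\omega_4+O^*(|y|)}{24}z^4+O^*(|z|^6), \]
where the coefficient of $z^4$ does not depend on $z$. Integrating, we find
\[ \varphi(y)=1+\frac{t^2}2(\omega_2+y^2)+\frac{p(p-2)}{24v^2}\omega_4+O^*(t^4|y|+t^6). \]
Since $t^2y^2/2-O^*(t^4|y|)\ge-O^*(t^6)$, we have $\min\varphi=\varphi(0)+O^*(t^6)$. Consequently
\[ \frac2p\log\min\varphi=\frac1v\Big(\omega_2+\frac{p-2}{12v}\omega_4-\frac p{4v}\omega_2^2+O^*(t^4)\Big). \]
Exponentiating and multiplying by $v$ produces the further term $\omega_2^2/(2v)$ and an error $O^*(t^2/v)=O^*(t^4)$. This is \eqref{second}.
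\end{proof}

\begin{prop}\label{compare}
For every fixed $q\ge1$ there is $\varepsilon_q>0$ such that, uniformly for $1\le p\le\varepsilon_q\log N$,
\[ \Big\|\Q_p-\Q_2-\frac{p-2}{12v}(\omega_4-3\omega_2^2)\Big\|_q\ll\frac{p^2}{\log^2N}. \]
\end{prop}

\begin{proof}
Let $q_1$ be a large multiple of $q$. Choose $r\le t_*$ so that Proposition \ref{key}(iii) holds with exponent $q_1$ and radius $4r$, and suppose that $t\le r$. Then $\|A\|_{q_1}\ll1$. On $\mathcal G$ the estimate follows from \eqref{second}. By \eqref{Delta}, the complement of $\mathcal G$ has probability $O(v^{-q_1/(2C)})$. By \eqref{graham} and \eqref{crude}, the expression in the proposition has $L^{2q}$ norm $O(v^2)$. For large $q_1$, Cauchy--Schwarz shows that the complement of $\mathcal G$ contributes $O(v^{-2})$.
\end{proof}

\subsection{The quadratic metric}

\begin{prop}\label{ident}
The random variable $\Omega''(0)-c_\En$ has the law of $\xi_\En$.
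\end{prop}

\begin{proof}
We know that $\Q_2-\E\Q_2\to\Omega''(0)-c_\En$ in $L^2$. It is therefore enough to identify the limit along one sequence of even integers $N$.

\medskip\noindent\textbf{Step 1: low frequencies.} Let $\Pi_J$ be the projection onto the frequencies $|j|\le J$. For $1\le J\le K$ and $m\ne0$, we claim that
\begin{equation}\label{bessel}
\frac1K\sum_{K\le k<2K}\E\|\Pi_JB_k^m\|_{L^2}^2\ll m^2(J/K)^{1/2}.
\end{equation}
Use blocks as in Lemma \ref{osc}, now of length $L=\lceil\sqrt{JK}\rceil$. Replacing $B_k^m$ by $e^{imkx}e^{imY_{k'}}$ costs $O(m^2L/K)$ in mean square. After this replacement, Bessel's inequality bounds the sum over a block by $1$ for each frequency $j$. The left side is thus $O(J/L+m^2L/K)$, as claimed.

Center $\alpha_k$ and $\alpha_k^2$ in \eqref{ups}. Use orthogonality for the martingale terms and Cauchy--Schwarz for the drift. By \eqref{bessel}, we get $\E\|\Pi_J(Y_l-Y_K)\|_{L^2}^2\ll(J/K)^{1/2}$ for $K\le l\le2K$. Hence each $\hat Y_k(j)$ has an $L^2$ limit $\hat Y_\infty(j)$, and
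\[ \E\sum_{|j|\le J}|\hat Y_K(j)-\hat Y_\infty(j)|^2\ll(J/K)^{1/2}. \]
Next, $X_N-Y_N=\sum_{m\ge1}\frac2m\im((\eta B_N)^m)$, and the terms $m>M$ have squared $L^2(\T)$ norm $O(1/M)$. By \eqref{bessel}, the average of $\E\|\Pi_J(X_N-Y_N)\|_{L^2}^2$ over $K\le N<2K$ is $O(M^2(J/K)^{1/2}+1/M)$. Take $J=K^{7/8}$ and $M=K^{1/48}$. For every large $K$ there is then an even $N\in[K,2K)$ with
\begin{equation}\label{low}
\E\sum_{|j|\le J}|\hat X_N(j)-\hat Y_\infty(j)|^2\ll N^{-1/48}.
\end{equation}
We restrict to these $N$. In particular, each $S_k$ converges in $L^2$ to a variable $Z_k$, and $|\hat Y_\infty(\pm k)|=|Z_k|/k$.

\medskip\noindent\textbf{Step 2: the law of $(Z_k)$.} Gaussian limits for power sums are classical; see \cite{J} for the loop equation method. We include the computation to obtain the means. Symmetrization gives
\begin{equation}\label{loop}
\sum_{\phi\ne\phi'}e^{ik\phi}\cot\frac{\phi-\phi'}2=i\Big(NS_k+\sum_{m=1}^{k-1}S_mS_{k-m}-kS_k\Big).
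\end{equation}
Let $\rho$ be the density of the angles $\theta_j$. Let $F=e^{i\ell}$, where $\ell$ is a real linear form in the real and imaginary parts of finitely many $S_m$, $m\ge1$. We use the identity $\sum_j\int\partial_j(V(\theta_j)F\rho)\,\mathrm d\theta=0$ and divide by $N$. Terms of degree at most two in the $S_m$, $m\neq0$, with bounded coefficients then vanish in the limit.

In the circular case take $V(\theta)=e^{ik\theta}$. Here $\partial_j\log\rho=\frac\beta2\sum_{l\ne j}\cot\frac{\theta_j-\theta_l}2$, and
\[ \sum_jV(\theta_j)\partial_jS_m=imS_{k+m},\qquad\sum_jV(\theta_j)\partial_j\bar S_m=-imS_{k-m}, \]
with $S_0=N$. By \eqref{loop}, the limiting identity is $\E(Z_kF)=\kappa k\,\E(\partial F/\partial\bar Z_k)$.

In the Jacobi case take $V(\theta)=\sin k\theta$, which vanishes at $0$ and $\pi$. Now
\[ \partial_j\log\rho=\frac\beta2\sum_{\phi\ne\theta_j}\cot\frac{\theta_j-\phi}2+\Big(\frac a2-\frac\beta4\Big)\cot\frac{\theta_j}2-\Big(\frac b2-\frac\beta4\Big)\tan\frac{\theta_j}2. \]
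The functions $\sin k\theta\cot(\theta/2)$ and $\sin k\theta\tan(\theta/2)$ are cosine polynomials with constant terms $1$ and $(-1)^{k+1}$. By \eqref{loop}, $\sum_jV(\theta_j)\partial_j\log\rho$ equals $\frac{\beta N}4(S_k-e_k)$ up to negligible terms. Also $\sum_jV(\theta_j)\partial_jS_m=-\frac m2(S_{k-m}-S_{k+m})$. The limiting identity is $\E((Z_k-e_k)F)=\kappa k\,\E(\partial F/\partial Z_k)$.

These are linear differential equations for the joint characteristic function. They show that, jointly in law, $Z_k=\sqrt{\kappa k/2}\,(g_k+ig_k')$ in the circular case, and $Z_k=\sqrt{\kappa k}\,g_k+e_k$ in the Jacobi case. In both cases $2\sum_k(|Z_k|^2-\E|Z_k|^2)/k^2$ is the series \eqref{xi}.

\medskip\noindent\textbf{Step 3: high frequencies.} Let $h=N^{-3/4}$ and $w_j=\sin(jh)/(jh)$, and put
\[ T=\sum_{j\ne0}(1-w_j)|\hat X_N(j)|^2=\sum_{\phi,\phi'}f(\phi-\phi'),\qquad f(x)=\sum_{j\ne0}\frac{1-w_j}{j^2}e^{ijx}. \]
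We show that $\Var T\to0$. The function $-f'$ is $\chi$ minus its moving average over $[x-h,x+h]$. Thus $|f'|\le2\pi$, and $f'$ vanishes outside $[-h,h]$. Subtracting a constant, we may assume that $f$ is supported in $[-h,h]$ and $f=O(h)$.

By \eqref{crude}, the number of points in a fixed arc of length $O(h)$ has $L^2$ norm $O(Nh)$. Covering $\T$ by overlapping arcs, we see that the number $\mathcal P$ of ordered pairs of points at distance at most $h$ satisfies $\E\mathcal P\ll N^2h$. The terms $\phi'=\phi$ of $T$ are constant. In the Jacobi case the terms $\phi'=-\phi$ have total $L^2$ norm $O(Nh^2)=o(1)$. Let $T'$ be the sum over the remaining pairs, and let $\sum'$ denote summation over those pairs.

Order the angles. In the circular case also fix one of them at $0$, which does not change the law of $T'$. The free angles then have a density $\rho$ on an open convex set. Let $\mathcal H$ be the Hessian of $-\log\rho$. A displacement $\mathbf b$ of the free angles moves each point $\phi$ by some amount $b_\phi$, and
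\[ \langle\mathbf b,\mathcal H\mathbf b\rangle\gg{\sum}'\frac{(b_\phi-b_{\phi'})^2}{\sin^2((\phi-\phi')/2)}. \]
This is where we use $a,b\ge0$. In particular $\mathcal H$ is positive definite. By Cauchy--Schwarz,
\[ |\langle\nabla T',\mathbf b\rangle|^2\ll h^2\mathcal P\,\langle\mathbf b,\mathcal H\mathbf b\rangle. \]
The Brascamp--Lieb inequality \cite[Theorem 4.1]{BL} now gives
\[ \Var T'\le\E\langle\nabla T',\mathcal H^{-1}\nabla T'\rangle\ll h^2\E\mathcal P\ll N^2h^3=N^{-1/4}. \]

\medskip\noindent\textbf{Step 4: conclusion.} We have $\Q_2=T+\sum_{j\ne0}w_j|\hat X_N(j)|^2$. The terms $|j|>J$ contribute at most $\Q_2/(hJ)$, which is $O(N^{-1/8}\log^2N)$ in $L^1$. In the other terms, \eqref{low} allows us to replace $\hat X_N$ by $\hat Y_\infty$, at a cost $O(N^{-1/96}\log N)$ in $L^1$. Therefore
\[ \Q_2-\E\Q_2-2\sum_{1\le k\le J}w_k\frac{|Z_k|^2-\E|Z_k|^2}{k^2}\to0\quad\text{in }L^1. \]
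The summands are independent, $|w_k|\le1$, and $w_k\to1$ for each $k$. So the last expression involving the $Z_k$ converges in $L^2$ to the series of Step 2.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
Proposition \ref{compare} and the convergence of the $\omega_j$ give, for $p\le\varepsilon_q\log N$,
\begin{equation}\label{Lq}
\|\Q_p-\Q_2\|_q\ll\frac p{\log N},\qquad\|\Q_2-v-\Omega''(0)\|_q\ll N^{-\delta}.
\end{equation}
Take $q=2$. Both formulas of the theorem follow from Proposition \ref{ident}, since $\Var\xi_\En=\sigma_\En$ by the Appendix. For the groups, comparison with \eqref{borda} gives $c_\En=c_G$.

In the circular case, the formula of Keating and Snaith \cite{KS} states that $\E e^{zX_N(x)}$ equals the finite product in the definition of $\Psi$. Hence $\E\Omega(z)=\Psi(z)$ near the origin, and $c_\En=\Psi''(0)$. Expanding the product gives
\[ \log\Psi(z)=\frac{c_\En}2z^2+\frac{k_4}{24}z^4+O(|z|^6),\qquad k_4=-2\sum_{j\ge0}\psi'''(1+\beta j/2). \]
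Up to errors $O(N^{-\delta})$, we thus have $\E\omega_4=k_4+3c_\En^2$ and $\E\omega_2^2=\sigma_\En+c_\En^2$. The correction in Proposition \ref{compare} therefore has mean
\[ \frac{p-2}{12v}\big(k_4-3\sigma_\En+O(N^{-\delta})\big)=-\big(d_\beta+O(N^{-\delta})\big)\frac{p-2}{\log N}.\qedhere \]
\end{proof}

\section{Limit laws}

\begin{proof}[Proof of Theorem \ref{limit}]
If $p=o(\log N)$, then \eqref{Lq} applies for every fixed $q$ once $N$ is large. Hence $\Q_p-\Q_2\to0$ and $\Q_p-v\to\Omega''(0)$ in every $L^q$. Proposition \ref{ident} identifies the limit.
\end{proof}

For Theorem \ref{transition} we use three known facts about the circular ensemble and its limit.
\begin{itemize}
\item For fixed $t>0$ with $\kappa t^2<1$, the pair $\int e^{\pm tX_N}/\E e^{tX_N(0)}$ converges in probability to a pair with the law of $(M_+,M_-)$ at parameter $\tau=\kappa t^2$ \cite[Theorem 1]{LN}. Thus $(\Omega(t),\Omega(-t))$ has the law of $\Psi(t)(M_+,M_-)$.
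\item Each of $M_\pm$ has the law of $\mathbf e^{-\tau}/\Gamma(1-\tau)$, where $\mathbf e$ is a standard exponential variable. This is the Fyodorov--Bouchaud formula \cite{FB}, proved in \cite{R,CN}.
\item Both $\sup X_N/\log N$ and $\sup(-X_N)/\log N$ converge in probability to $\sqrt{8/\beta}$ \cite{CMN}.
\end{itemize}
The inequality $|y|^p\le(p/(et))^pe^{t|y|}$ and Stirling's formula also give, for all $p\geq1$,
\begin{equation}\label{upper}
\varphi(0)\ll\Omega_N(t)+\Omega_N(-t).
\end{equation}

\begin{proof}[Proof of Theorem \ref{transition}]
(i) Here $t=\sqrt{p/v}$ tends to $t_\infty=\sqrt{\beta\tau/2}$, and $\kappa t_\infty^2<1$. Choose $t_\infty<t_1<t_*$. Choose $r$ so small that the rectangle in the definition of $A$ lies, for large $N$, in the rectangle of Proposition \ref{key}(i). By the first two facts above, $\E(1/\Omega(\pm t))\ll1$. Proposition \ref{key}(i) and Markov's inequality now give
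\begin{equation}\label{Atail}
\Pr(A>V)\ll V^{-1}+VN^{-\delta}\ll V^{-1}\qquad(1\le V\le N^{\delta/2}).
\end{equation}
Together with \eqref{Delta}, this shows that $\Pr(\mathcal G^c)\ll v^{-1/(2C)}$. By \eqref{first} and the uniform convergence of $\Omega_N$,
\[ \Q_p-v\to t_\infty^{-2}\log\big(\Omega(t_\infty)\Omega(-t_\infty)\big) \]
in probability. This is the asserted limit. Its mean follows from $\E\log M_\pm=\gamma\tau-\log\Gamma(1-\tau)$.

It remains to show that all moments of $\Q_p-v$ are bounded. On $\mathcal G$ we have $\Q_p-v=O(\log A)$, so \eqref{Atail} handles this event. In view of the bound on $\Pr(\mathcal G^c)$ and Cauchy--Schwarz, it suffices to prove that $\|\Q_p-v\|_q\ll\log v$ for every fixed $q$.

For the positive part, note that $p\asymp v$. For large $N$,
\[ \Q_p-v\le v(\varphi(0)^{2/p}-1)\le O\big(1+\varphi(0)^{1/q}\big), \]
and the right side is bounded in $L^q$ by \eqref{upper}.

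For the negative part put $V=v^q$. The event $A>V$ has probability $O(v^{-q})$, and $v-\Q_p\le v$ always, so this event contributes $O(1)$. Suppose that $A\le V$. Let $\ell=\log(4V^2)$ and $h=\sqrt{\ell/v}$. Under the probability measure on $\T$ proportional to $e^{tX_N}\mathrm d\lambda$, the mean of $e^{\pm h(X_N-tv)}$ is
\[ e^{\ell/2}\Omega_N(t\pm h)/\Omega_N(t)\le e^{\ell/2}V^2. \]
By Markov's inequality, the set where $|X_N-tv|\le2\sqrt{\ell v}$ has measure at least $1/2$. On this set $X_N>0$, and the inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ gives $X_N^p\ge(tv)^pe^{tX_N-p-4\ell}$. Hence, for all $y\le0$,
\[ \int|X_N-y|^p\ge\tfrac12(pv)^{p/2}e^{-p/2-4\ell}\,\Omega_N(t)\gg m_p^pv^{p/2}V^{-9}. \]
The same argument for $-X_N$ covers $y\ge0$. Thus $\min\varphi\gg V^{-9}$, and
\[ v-\Q_p\le-\frac{2v}p\log\min\varphi\le O(\log v). \]

(ii) Since $X_N$ has slope $-N$ and only upward jumps, it stays within $1$ of its supremum on an arc of length $1/N$. The same holds for its infimum. By \eqref{graham},
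\[ NW_p\ge(2\pi N)^{-1/p}\Big(\frac{\sup X_N-\inf X_N}2-1\Big). \]
The third fact above gives the lower bound, because $N^{-1/p}\to e^{-1/(2\tau)}$.

For the upper bound let $p_0=\min(p,2\log N)$, so that $p_0\sim2\log N$. Apply \eqref{upper} with exponent $p_0$, and use Lemma \ref{basic}(i). With probability tending to one,
\[ \|X_N\|_{L^{p_0}}\le(1+o(1))m_{p_0}\sqrt v=(1+o(1))e^{-1/2}\sqrt{8/\beta}\,\log N. \]
Finally, $NW_p\le\|X_N\|_{L^{p_0}}^{p_0/p}\|X_N\|_{L^\infty}^{1-p_0/p}$ and $p_0/p\to1/\tau$.
\end{proof}

\section*{Appendix}

The series \eqref{xi} have independent centered terms with summable variances, so they converge almost surely and in $L^2$. In the circular case,
\[ \Var\xi_\En=\frac4{\beta^2}\sum_{k\ge1}\frac4{k^2}=\frac{8\pi^2}{3\beta^2}. \]
In the Jacobi case, $g_k^2-1$ and $g_k$ are uncorrelated. The sums of $k^{-3}$ over odd and over even $k$ are $\frac78\zeta(3)$ and $\frac18\zeta(3)$. Therefore
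\[ \Var\xi_\En=\frac{32}{\beta^2}\sum_{k\ge1}\frac1{k^2}+\frac{32}\beta\sum_{k\ge1}\frac{e_k^2}{k^3}=\frac{16\pi^2}{3\beta^2}+\frac{4\zeta(3)}{\beta^3}\big(7(a-b)^2+(a+b-\beta)^2\big). \]
For $\beta=2$ and the values of $(a,b)$ attached to the groups, these reduce to the constants $\sigma_G$ of \cite{B}.

\begin{thebibliography}{99}
\small
\bibitem{ASS} A. Aguirre, A. Soshnikov and J. Sumpter, \emph{Pair dependent linear statistics for circular beta ensemble}, arXiv:1912.07110.
\bibitem{BH} Z. Bao and Y. He, \emph{On Cram\'er--von Mises statistic for the spectral distribution of random matrices}, Ann. Appl. Probab. 32 (2022).
\bibitem{B} B. Borda, \emph{Eigenvalues of random matrices from compact classical groups in Wasserstein metric}, arXiv:2311.08343.
\bibitem{BL} H. J. Brascamp and E. H. Lieb, \emph{On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation}, J. Funct. Anal. 22 (1976).
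\bibitem{Bu} D. L. Burkholder, \emph{Distribution function inequalities for martingales}, Ann. Probab. 1 (1973).
\bibitem{CMN} R. Chhaibi, T. Madaule and J. Najnudel, \emph{On the maximum of the C$\beta$E field}, Duke Math. J. 167 (2018).
\bibitem{CN} R. Chhaibi and J. Najnudel, \emph{On the circle, Gaussian multiplicative chaos and beta ensembles match exactly}, arXiv:1904.00578.
\bibitem{FMN} V. F\'eray, P.-L. M\'eliot and A. Nikeghbali, \emph{Mod-$\phi$ Convergence}, Springer, 2016.
\bibitem{FB} Y. V. Fyodorov and J.-P. Bouchaud, \emph{Freezing and extreme-value statistics in a random energy model with logarithmically correlated potential}, J. Phys. A 41 (2008).
\bibitem{G} C. Graham, \emph{Irregularity of distribution in Wasserstein distance}, J. Fourier Anal. Appl. 26 (2020); arXiv:1910.14181.
\bibitem{J} K. Johansson, \emph{On fluctuations of eigenvalues of random Hermitian matrices}, Duke Math. J. 91 (1998).
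\bibitem{KS} J. P. Keating and N. C. Snaith, \emph{Random matrix theory and $\zeta(1/2+it)$}, Comm. Math. Phys. 214 (2000).
\bibitem{K} R. Killip, \emph{Gaussian fluctuations for $\beta$ ensembles}, Int. Math. Res. Not. (2008); arXiv:math/0703140.
\bibitem{KN} R. Killip and I. Nenciu, \emph{Matrix models for circular ensembles}, Int. Math. Res. Not. (2004).
\bibitem{LN} G. Lambert and J. Najnudel, \emph{Subcritical multiplicative chaos and the characteristic polynomial of the C$\beta$E}, arXiv:2407.19817.
\bibitem{M} E. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press, 2019.
\bibitem{MM} E. Meckes and M. Meckes, \emph{Spectral measures of powers of random matrices}, Electron. Commun. Probab. 18 (2013), no. 78.
\bibitem{R} G. Remy, \emph{The Fyodorov--Bouchaud formula and Liouville conformal field theory}, Duke Math. J. 169 (2020).
\end{thebibliography}

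\end{document}
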